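# A short convergence proof of the relaxation modulus-based iteration method for a class of horizontal nonlinear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this work, a short proof is given for the theorem of Tian, Liu, Zheng and Lu on the convergence of the relaxation modulus-based matrix splitting method for horizontal nonlinear complementarity problems. The nonlinear term acts componentwise and has bounded nonnegative partial derivatives. Both cases of the theorem follow from one contraction estimate, which rests on two scalar identities and one row of a linear system. Read literally, the published statement is false. It lacks two positivity conditions in its second case and, for varying relaxation parameters, a divergent-series condition. We prove it with these three conditions added and its parameter bounds unchanged, and we show by examples that none of the three can be omitted.

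**Keywords:** horizontal nonlinear complementarity problem; modulus-based method; relaxation; contraction

## 1. Introduction

Let $A,B\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and $\phi:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$. The horizontal nonlinear complementarity problem (HNCP) asks for $z,r\in\mathbb R^n$ with

$$Az+q+\phi(z,r)=Br,\qquad \min\{z,r\}=0. \tag{1.1}$$

For $\phi=0$ this is the horizontal linear complementarity problem (HLCP). If also $B$ is the identity, it is the linear complementarity problem (LCP).

The modulus-based matrix splitting (MMS) method was introduced for the LCP by Bai [1]. Mezzadri and Galligani extended it to the HLCP [2] (see also [3]) and to the HNCP [4]. A relaxed version was studied for the LCP in [5], and Tian, Liu, Zheng and Lu [6] carried it over to the HNCP.

The main result of [6], Theorem 3.8, gives two sets of convergence conditions. According to [6, Remark 3.9], the first reduces to that of [4, Theorem 2] when there is no relaxation. The proof in [6], which is the only one we know, quotes four lemmas on $M$-matrices, $H$-matrices and diagonal dominance. In each of the two cases it shows that the coefficient matrix is an $H$-matrix, bounds its inverse, compares row sums and estimates a spectral radius.

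We group the error by the positive and negative parts of the iterate. The two resulting coefficient matrices obey the same entrywise bound, and one estimate then covers both cases. Under the smoothness assumptions of [4, 6], stated in (3.1) below, our contributions are:

- an elementary proof of unique solvability and of a contraction estimate under a single diagonal dominance condition (Theorem 3.2);
- a deduction of [6, Theorem 3.8] with its printed parameter bounds, after adding two positivity conditions in its second case and a series condition that is automatic for a constant parameter (Theorem 3.3);
- examples in which the printed theorem fails when any one of these three conditions is omitted.

The ingredients are known. The mean value representation of $\phi$ is that of [4], and the identity $|a+b|+|a-b|=2\max\{|a|,|b|\}$ is also used in [6]. Our decomposition of the error is a form of the convex combination device in the error bounds of Chen and Xiang [7] and, for horizontal problems, of Li and Wu [8]. Inspecting the row of a largest component is the classical argument for bounds such as those of Varah [9] and Hu [10]. Weighted maximum norms are standard for linear relaxation methods (see, e.g., [11]), and divergent-series conditions are standard for Mann iterations [12]. No result of these papers is used in our proofs, which quote only the mean value theorem and Banach's fixed point theorem.

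We now fix notation. Absolute values, inequalities, maxima and minima of vectors and matrices are entrywise. The identity matrix is $I$, and $e=(1,\dots,1)^T$. For a square matrix $X$, write $X=D_X-C_X$ with $D_X$ its diagonal part, and put $\langle X\rangle=|D_X|-|C_X|$. We call $X$ strictly diagonally dominant (s.d.d.) if $\langle X\rangle e>0$. For $v>0$, let $\|u\|_v=\max_i|u_i|/v_i$.

The following terms are needed to state the theorem of [6]. An $M$-matrix is a nonsingular $X$ with $C_X\ge0$ and $X^{-1}\ge0$. Its diagonal is positive, as the diagonal of $XX^{-1}=I$ shows. An $H_+$-matrix is a matrix $X$ with positive diagonal for which $\langle X\rangle$ is an $M$-matrix. A splitting $X=M_X-N_X$ is an $H$-splitting if $\langle M_X\rangle-|N_X|$ is an $M$-matrix.

Section 2 recalls the method, Section 3 contains the proofs, Section 4 gives the counterexamples, and Section 5 concludes.

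## 2. The relaxation method

Fix splittings $A=M_A-N_A$ and $B=M_B-N_B$, a positive diagonal matrix $\Omega$ and a number $\gamma>0$. With $x^\pm=\max\{\pm x,0\}$, put

$$z(x)=\tfrac2\gamma x^+,\qquad r(x)=\tfrac2\gamma\Omega x^-.$$

The map $x\mapsto(z(x),r(x))$ is a continuous bijection from $\mathbb R^n$ onto the set of pairs with $\min\{z,r\}=0$. Define

$$M=M_B\Omega+M_A,\qquad W=M_B\Omega-M_A,$$

$$g(x)=(N_B\Omega+N_A)x+(B\Omega-A)|x|-\gamma\big(q+\phi(z(x),r(x))\big).$$

Substituting $x=x^+-x^-$ and $|x|=x^++x^-$ gives, with $z=z(x)$ and $r=r(x)$,

$$Mx-g(x)=\gamma\big(Az+q+\phi(z,r)-Br\big), \tag{2.1}$$

$$g(x)=(W+2N_A)x^++(W-2N_B\Omega)x^--\gamma\big(q+\phi(z,r)\big). \tag{2.2}$$

By (2.1), the solutions of (1.1) correspond one-to-one to the solutions of $Mx=g(x)$.

**Method 2.1** ([6, Method 2.2], with scalar parameters). *Given $x^{(1)}\in\mathbb R^n$, for $k=1,2,\dots$:*

1) *Solve $Mx^{(k+\frac12)}=g(x^{(k)})$.*
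2) *Set $x^{(k+1)}=\lambda^{(k)}x^{(k+\frac12)}+(1-\lambda^{(k)})x^{(k)}$.*

The choice $\lambda^{(k)}\equiv1$ is the MMS method. We omit the stopping test and say that the method *converges* if $x^{(k)}$ tends to a solution $x^*$ of $Mx=g(x)$. In that case $(z(x^{(k)}),r(x^{(k)}))$ tends to a solution of (1.1).

## 3. Convergence analysis

As in [4, 6], we assume throughout that $\phi(z,r)=(\phi_1(z_1,r_1),\dots,\phi_n(z_n,r_n))^T$ is differentiable with

$$0\le\frac{\partial\phi_i}{\partial z_i}\le\psi_{z_i},\qquad 0\le\frac{\partial\phi_i}{\partial r_i}\le\psi_{r_i}. \tag{3.1}$$

Let $\Psi_z=\operatorname{diag}(\psi_{z_i})$, $\Psi_r=\operatorname{diag}(\psi_{r_i})$ and $\Psi=\max\{\Psi_z,\Psi_r\Omega\}$, and define

$$K_0=\min\{D_{M_A},\,D_{M_B}\Omega-\Psi\}-\max\{|C_{M_A}|,\,|C_{M_B}|\Omega\}-\max\{|N_A|,\,|N_B|\Omega\}.$$

In each of its three terms, $K_0$ takes the less favorable of the contributions from $A$ and from $B\Omega$.

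**Lemma 3.1.** *If $K\le K_0$, then $\langle M\rangle-2K\ge0$ and*

$$|g(x)-g(y)|\le(\langle M\rangle-2K)\,|x-y|\qquad\text{for all }x,y\in\mathbb R^n.$$

*Proof.* Let $s=x^+-y^+$ and $t=x^--y^-$. Since $s_it_i\le0$ and $s-t=x-y$, we have $|s|+|t|=|x-y|$. By (2.2) and the mean value theorem for each $\phi_i$,

$$g(x)-g(y)=(W-2\Phi_1+2N_A)\,s+(W-2\Phi_2-2N_B\Omega)\,t, \tag{3.2}$$

where $\Phi_1,\Phi_2$ are diagonal and $0\le\Phi_1,\Phi_2\le\Psi$.

Let $\Phi$ be either of these matrices, and let $a,b,f,\psi$ be the entries of $M_A,M_B\Omega,\Phi,\Psi$ in a common position. The corresponding entry of $|W-2\Phi|$ is

$$
\begin{aligned}
|b-a|&=-|a+b|+2\max\{|a|,|b|\}&&\text{off the diagonal},\\
|b-a-2f|&=a+b-2\min\{a+f,\,b-f\}\le|a+b|-2\min\{a,\,b-\psi\}&&\text{on the diagonal}.
\end{aligned}
$$

Adding $2\max\{|N_A|,|N_B|\Omega\}$ shows that both matrices in (3.2) are bounded in absolute value by $\langle M\rangle-2K_0\le\langle M\rangle-2K$. Both claims follow. □

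For a matrix $K$ and a vector $v>0$, write

$$\mu(K,v)=\max_i\frac{[(\langle M\rangle-2K)v]_i}{(\langle M\rangle v)_i},\qquad \tau(K,v)=\frac{2}{1+\mu(K,v)}.$$

**Theorem 3.2.** *Suppose that $K\le K_0$ and that $Kv>0$ for some $v>0$. Put $\mu=\mu(K,v)$ and $\tau=\tau(K,v)$. Then $0\le\mu<1<\tau$, the matrix $M$ is nonsingular, and (1.1) has a unique solution $(z(x^*),r(x^*))$. If $0<\lambda^{(k)}<\tau$ for all $k$, then*

$$\|x^{(k+1)}-x^*\|_v\le\Big(1-(1-\mu)\min\{\lambda^{(k)},\tau-\lambda^{(k)}\}\Big)\|x^{(k)}-x^*\|_v. \tag{3.3}$$

*If also $\sum_k\min\{\lambda^{(k)},\tau-\lambda^{(k)}\}=\infty$, then Method 2.1 converges for every $x^{(1)}$.*

*Proof.* By Lemma 3.1, $\langle M\rangle v\ge2Kv>0$, so $0\le\mu<1<\tau$. Given $u\in\mathbb R^n$, choose $i$ with $|u_i|=v_i\|u\|_v$. The triangle inequality in row $i$ gives

$$(\langle M\rangle v)_i\,\|u\|_v\le|(Mu)_i|. \tag{3.4}$$

Hence $M$ is nonsingular. Let $T=M^{-1}g$ and take $u=T(x)-T(y)$. By (3.4) and Lemma 3.1,

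$$\|T(x)-T(y)\|_v\le\frac{|g(x)-g(y)|_i}{(\langle M\rangle v)_i}\le\mu\,\|x-y\|_v.$$

By Banach's theorem, $T$ has a unique fixed point $x^*$. A step with parameter $\lambda$ multiplies the norm of the error by at most

$$|1-\lambda|+\lambda\mu=1-\min\{(1-\mu)\lambda,\ (1+\mu)(\tau-\lambda)\},$$

which gives (3.3). The last claim follows from (3.3) and $1-\xi\le\exp(-\xi)$. □

It remains to identify $K$ and $v$ in the two cases of [6]. Put

$$K_1=\langle M_A\rangle-|N_A|,\qquad K_2=(D_{M_B}-\Psi_r)\Omega-\Psi_z-|C_{M_A}|-|N_A|.$$

The next statement is [6, Theorem 3.8] with the conditions (a), (b) and (c) added. The two values of $\bar\tau$ are exactly the upper bounds in formulas (3.3) and (3.5) of [6].

**Theorem 3.3.** *Let $A$ and $B$ be $H_+$-matrices, let $A=M_A-N_A$ be an $H$-splitting, and let $D$ be a positive diagonal matrix with $K_1D$ s.d.d. Suppose that*

$$|C_{M_A}|\ge|C_{M_B}|\Omega,\qquad|N_A|\ge|N_B|\Omega,\qquad D_B\ge\Psi_r, \tag{3.5}$$

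*and that one of the following cases holds.*

*(I) $(D_{M_B}-\Psi_r)\Omega\ge D_{M_A}+\Psi_z$. In this case, set $\bar\tau=\tau(K_1,De)$.*

*(II) $B=M_B-N_B$ is an $H$-splitting, $\tilde D$ is a positive diagonal matrix with $\langle M_B\rangle\tilde D$ s.d.d., and*

$$(D_{M_B}-\Psi_r)^{-1}(\Psi_z+|C_{M_A}|+|N_A|)\tilde De<\Omega\tilde De<D_{M_B}^{-1}D_{M_A}\tilde De. \tag{3.6}$$

*In this case, set $w=\Omega^{-1}\tilde De$ and $\bar\tau=\tau(K_2,w)$, and assume also that*

$$\text{(a)}\quad(D_{M_B}-\Psi_r)e>0,\qquad\qquad\text{(b)}\quad\langle M\rangle w>0.$$

*Let $0<\lambda^{(k)}<\bar\tau$ for all $k$. Then (1.1) has a unique solution, and each step of Method 2.1 strictly reduces any nonzero error in a fixed weighted maximum norm. The method converges for every $x^{(1)}$ provided that*

$$\text{(c)}\quad\sum_k\min\{\lambda^{(k)},\bar\tau-\lambda^{(k)}\}=\infty.$$

*Proof.* It suffices to find $K$ and $v$ as in Theorem 3.2 with $\tau(K,v)\ge\bar\tau$. By (3.5),

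$$K_0=\min\{D_{M_A},\,D_{M_B}\Omega-\Psi\}-|C_{M_A}|-|N_A|,\qquad\text{where }0\le\Psi\le\Psi_z+\Psi_r\Omega.$$

**Case (I).** The s.d.d. matrix $K_1D$ has positive diagonal, so $K_1De>0$. Moreover, $|(M_A)_{ii}|>|(N_A)_{ii}|$ and $A_{ii}>0$ force $(M_A)_{ii}>0$. The minimum above is $D_{M_A}$, so $K_0=K_1$. Take $K=K_1$ and $v=De$.

**Case (II).** By (a), the two inequalities in (3.6) give $K_2\tilde De>0$ and $D_{M_B}\Omega\le D_{M_A}$. The latter implies $K_2\le K_0$, and we take $K=K_2$. If $K_2w>0$, take $v=w$. Otherwise (b) gives $\mu(K_2,w)\ge1$, so $\bar\tau\le1<\tau(K_2,\tilde De)$, and we take $v=\tilde De$. □

**Remark 3.4.** *We add some comments on the relation to [6].*

- *The original proof relies on (a) and (b). It uses (a) to obtain its formula (3.13), and it asserts (b) in the next display. Condition (b) says only that the denominators in the printed bound are positive.*
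- *Condition (a) follows from the printed hypotheses when $D_{M_B}\ge D_B$, as for the Jacobi and Gauss–Seidel splittings. Given (a), condition (b) is automatic when $\Omega$ is a multiple of $I$. For general $\Omega$, our proof shows that (b) can be dropped if $\bar\tau$ is replaced by $\tau(K_2,\tilde De)$.*
- *Condition (c) holds for every constant parameter in $(0,\bar\tau)$, and more generally whenever $(\lambda^{(k)})$ has a limit point in that open interval. Thus Case (I) with a constant parameter holds exactly as printed. By (3.3), any adaptive rule with values in a fixed interval $[\varepsilon,\bar\tau-\varepsilon]$, $\varepsilon>0$, converges linearly.*
- *Unique solvability is assumed in [6] and proved here. If it is assumed, Banach's theorem is not needed.*
- *Theorem 3.2 does not require (3.5), and it also covers parameters between the two cases. For $n=1$, $A=B=M_A=M_B=8$ and $\Psi_z=\Psi_r=1$, Case (I) requires $\Omega\ge9/7$ and Case (II) requires $1/7<\Omega<1$. Theorem 3.2 applies to every $\Omega>1/8$.*

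## 4. Numerical examples

Each example below satisfies all the printed hypotheses of [6, Theorem 3.8], including unique solvability, and violates just one of (a), (b) and (c). All computations are exact. We take $\gamma=1$ and $D=\tilde D=I$. By (2.1), a step of the method is then

$$x\mapsto x-\lambda M^{-1}\big(Az+q+\phi(z,r)-Br\big),\qquad z=2x^+,\quad r=2\Omega x^-.$$

**Example 4.1** (condition (a)). Let $\Omega=I$ and

$$S=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\quad M_A=4I,\quad M_B=3I,\quad N_A=N_B=-(I+S),\quad\phi(z,r)=4r,\quad q=2Se.$$

Then $A=5I+S$ and $B=4I+S$ are $H_+$-matrices, and both splittings are $H$-splittings. We have $\Psi_z=0$ and $\Psi_r=4I=D_B$, and (3.6) reads $-2e<e<\frac43e$. Further, $\langle M\rangle w=7e$ and $K_2w=-3e$, so (b) holds and $\bar\tau=7/10$. However, $D_{M_B}-\Psi_r=-I$.

The equation in (1.1) is equivalent to $r=(I-5S)z+2e$. A solution satisfies $0=z^Tr=z^Tz+2e^Tz$ with $z\ge0$. So the only solution is $z=0$, $r=2e$, and $x^*=-e$.

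For $\lambda^{(k)}\equiv1/2$, a step is

$$h(x)=x-\tfrac17(Ax^+-Sx^-+Se).$$

The subtracted term has Euclidean Lipschitz constant at most $(\sqrt{26}+1)/7<1$. Hence $h$ is injective, and an orbit starting at $x^{(1)}\ne x^*$ never reaches $x^*$. On the neighborhood $\{x<0\}$ of $x^*$,

$$\|h(x)-x^*\|_2=\|(I-\tfrac17S)(x-x^*)\|_2=\tfrac{\sqrt{50}}7\,\|x-x^*\|_2.$$

Since $\sqrt{50}>7$, the method fails to converge from every $x^{(1)}\ne x^*$.

**Example 4.2** (condition (b)). Let $\phi=0$, $\Psi_z=\Psi_r=N_A=N_B=0$ and

$$A=\begin{pmatrix}3&0\\-1&6\end{pmatrix},\quad B=\begin{pmatrix}2&0\\0&1/5\end{pmatrix},\quad\Omega=\begin{pmatrix}1&0\\0&10\end{pmatrix},\quad q=\begin{pmatrix}0\\-12\end{pmatrix}.$$

Condition (a) holds, and (3.6) reads $(0,5)^T<(1,10)^T<(3/2,30)^T$. Here $w=(1,1/10)^T$ and

$$\langle M\rangle w=(5,-1/5)^T,\qquad(\langle M\rangle-2K_2)w=(1,7/5)^T.$$

Thus (b) fails, $\mu(K_2,w)=\max\{1/5,-7\}=1/5$, and $\bar\tau=5/3$. Solving (1.1) row by row gives the unique solution $z=(0,2)^T$, $r=0$.

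For $\lambda^{(k)}\equiv4/3$ and $\xi>0$, a step sends $(0,\xi)^T$ to $(0,2-\xi)^T$. The iterates starting from $(0,1/2)^T$ therefore alternate between $(0,1/2)^T$ and $(0,3/2)^T$.

**Example 4.3** (condition (c)). Let $n=1$, $A=B=M_A=M_B=\Omega=1$, $q=0$, $\phi=0$ and $\Psi_z=\Psi_r=0$. Case (I) holds with $\bar\tau=2$ and $x^*=0$. The iteration is $x^{(k+1)}=(1-\lambda^{(k)})x^{(k)}$, so (3.3) holds with equality.

If $x^{(1)}\ne0$ and no $\lambda^{(k)}$ equals $1$, the method therefore converges if and only if (c) holds. For instance, with $\lambda^{(k)}=2-(k+1)^{-2}$ the iterates alternate in sign, and $|x^{(k)}|\to|x^{(1)}|/2$.

## 5. Conclusions

Under (3.1), the MMS step is a contraction in a weighted maximum norm whenever $K_0v>0$ for some $v>0$. This follows from two scalar identities and one row estimate, and it yields both cases of the convergence theorem of [6] without the matrix lemmas quoted there. The printed theorem must be supplemented by conditions (a), (b) and (c), none of which can be omitted. With them, it holds with its original bounds on the relaxation parameter, and unique solvability becomes a conclusion.

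## Use of AI tools declaration

This article was written by an AI system.
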